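# Resource Separation and Race Freedom in Propositional Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Propositional Dynamic Logic with abstract atomic programs, iteration, and an associative and commutative parallel composition that splits states in a partial commutative monoid. Tests inside parallel compositions must be boolean; elsewhere they are arbitrary. We prove that satisfiability is NEXPTIME complete. We then require atomic programs to be local, which makes every interleaving of the atomic steps of two threads executable. The complexity now depends on how many parallel threads may loop at the same time. Satisfiability is NEXPTIME complete for none, EXPSPACE complete for one, and $\Sigma^0_1$ complete for two or more. The finite model property holds in all these cases.

## 1 Introduction

Many parallel composition operators have been proposed for Propositional Dynamic Logic PDL, among them interleaving [MS96] and Peleg's concurrent programs [Pel87]. Benevides, de Freitas and Viana [BFV11] took up the idea of separation logic: to execute $\alpha\parallel\beta$, one splits the state, runs each thread on its part, and merges the results. Their logic and its fragments were studied in [BT14, BB18, Bou15, Bou16]. In particular, Boudou proved EXPTIME completeness when merging is deterministic [Bou16]. The decidable logics of this line of work do not make parallel composition associative.

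Boudou, Herzig and Troquard [BHT21] obtained an associative operator in their logic DL-PA$^\parallel$, which is PSPACE complete. They were guided by two principles.

1. *Separation.* Each thread works on its own part of the state, and splitting and merging have no effect of their own.
2. *Race freedom.* The execution of a parallel program does not depend on how its threads are scheduled.

The atomic programs of DL-PA$^\parallel$ are concrete assignments. A formula therefore speaks about particular programs over finitely many variables, whereas a PDL formula speaks about all programs of a given shape. This leaves the question from which [BHT21] starts: can PDL itself, with abstract programs and iteration, have a decidable parallel composition that is associative and obeys these principles?

There is a well-known obstacle. The formula $\langle\varphi?\parallel\psi?\rangle\top$ is a separating conjunction, and an associative separating conjunction together with classical negation is undecidable [KNSS95, LG10, BK14, Knu25]. Boudou [Bou17] regained decidability by constraining valuations, in logics without programs. We leave valuations and atomic programs unconstrained and instead require that *tests inside threads are boolean*. Conditionals and while loops with boolean guards can still be nested with parallel composition to any depth. The language is closed under negation and contains PDL.

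For this language we determine the complexity under each of the two principles. Separation is modelled by arbitrary partial commutative monoids. Race freedom is modelled by *local* atomic programs, whose steps remain possible in the presence of further resources. The *loop width* of a formula is the largest number of parallel threads that may loop at the same time.

| Loop width at most | All models | Local models |
|---|---|---|
| 0 | NEXPTIME complete | NEXPTIME complete |
| 1 | NEXPTIME complete | EXPSPACE complete |
| 2, or any larger bound, or no bound | NEXPTIME complete | $\Sigma^0_1$ complete |

*Table 1. Complexity of satisfiability when tests inside threads are boolean.*

Thus separation and associativity are compatible with unrestricted iteration. Race freedom is compatible with loops around parallel compositions and with one looping thread, but not with two. To our knowledge these are the first decidability results for a dynamic logic with abstract programs, iteration and an associative separating parallel composition. We also show that the schematic laws of DL-PA$^\parallel$, for programs built from assignments and endogenous boolean tests, are not recursively enumerable.

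The difficulty in the upper bounds is that associativity creates states that no program asked for. If a state splits into $k$ parts then all $2^k$ partial sums exist, and box formulas can inspect them. Under locality the same holds for all combinations of intermediate states of the threads. We confine these states to *blocks*, one for each transition of an ordinary PDL model. Over all models, blocks are kept small by a nested filtration, which develops Boudou's idea of filtrating threads separately [Bou15]. Over local models blocks can be arbitrarily large, and we search for them slice by slice.

Sections 2 to 4 present models, language and semantics. Section 5 reduces satisfiability to the existence of blocks. Sections 6 and 7 prove the upper bounds and Section 8 the lower bounds. Section 9 discusses related work and open questions.

## 2 Models and Their Locality

A *partial commutative monoid* $\langle W,\circ,e\rangle$ has a partial binary operation $\circ$ such that $x\circ e=x$, $x\circ y=y\circ x$ and $(x\circ y)\circ z=x\circ(y\circ z)$. In each equation, one side is defined exactly when the other is. We call $x\circ y$ a *sum*, and $x$ and $y$ *divisors* of it. The set of divisors of $z$ is written ${\downarrow}z$. If a sum of several states is defined then so are all its partial sums. The monoid is *cancellative* if $x\circ z=y\circ z$ implies $x=y$. The cancellative ones are the separation algebras of [COY07].

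A *frame* is a partial commutative monoid with a relation $R_a\subseteq W\times W$ for each atomic program $a$. The pairs in $R_a$ are the *$a$-edges*. A *model* is a frame with a valuation $V$ that assigns a set of propositional variables to each state. A *homomorphism* of frames is a map that preserves the unit, the defined sums and the edges.

A relation $R$ is *local* if, whenever $xRy$ and $x\circ z$ is defined, $y\circ z$ is defined and $(x\circ z)\,R\,(y\circ z)$. A frame or model is local if every $R_a$ is. Repeated application of the definition gives the following.

**Lemma 1.** *In a local frame, let $x_0,\dots,x_m$ and $y_0,\dots,y_k$ be paths of edges such that $x_0\circ y_0$ is defined. Then every $x_i\circ y_j$ is defined. An $a$-edge from $x_i$ to $x_{i+1}$ gives an $a$-edge from $x_i\circ y_j$ to $x_{i+1}\circ y_j$, and similarly for the second path.*

Hence every interleaving of the two paths can be executed from $x_0\circ y_0$ so as to end in $x_m\circ y_k$. This is our reading of race freedom.

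**Example 1.** The *permission monoid* $\mathbb S$ consists of the triples $\langle \mathsf{Rd},\mathsf{Wr},\mathsf V\rangle$ of sets of readable, writable and true variables with $\mathsf{Wr},\mathsf V\subseteq\mathsf{Rd}$. Two triples have a sum if neither can write a variable that the other can read, and they agree on the variables that both can read. The sum is the componentwise union. The assignments of [BHT21] define local relations on $\mathbb S$. So do its endogenous tests of boolean formulas, which succeed when the readable variables suffice to establish the formula.

## 3 Language

Formulas $\varphi$, programs $\pi$ and *thread programs* $\alpha$ are given by the following grammar. Here $p$ is a variable, $a$ an atomic program and $\theta$ a boolean formula.

$$
\begin{aligned}
\varphi &::= p\mid\top\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\pi\rangle\varphi\\
\pi &::= a\mid\varphi?\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\alpha\parallel\alpha\\
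\alpha &::= a\mid\theta?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\alpha\parallel\alpha
\end{aligned}
$$

We use $[\pi]\varphi$ for $\neg\langle\pi\rangle\neg\varphi$. A program $\alpha\parallel\beta$ is called a *parallel term*. The *loop width* of thread programs is defined by

$$
\begin{aligned}
&\mathrm{lw}(a)=\mathrm{lw}(\theta?)=0, &&\mathrm{lw}(\alpha;\beta)=\mathrm{lw}(\alpha\cup\beta)=\max(\mathrm{lw}(\alpha),\mathrm{lw}(\beta)),\\
&\mathrm{lw}(\alpha^*)=\max(1,\mathrm{lw}(\alpha)), &&\mathrm{lw}(\alpha\parallel\beta)=\mathrm{lw}(\alpha)+\mathrm{lw}(\beta).
\end{aligned}
$$

The loop width of a formula is the maximum over its parallel terms, and is $0$ if it has none. Stars outside parallel terms do not count. For example, $[(a\parallel b)^*]p$ has loop width $0$, and $[((a^*\parallel b);c)^*\parallel d]p$ has loop width $1$. A formula has loop width at most $1$ exactly when each of its parallel terms has a star-free side.

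## 4 Semantics

Formulas and the program operators of PDL are interpreted as usual, with $⟦a⟧=R_a$. For parallel terms we put

$$
x\,⟦\alpha\parallel\beta⟧\,y\quad\text{iff}\quad x=x_1\circ x_2,\ \ y=y_1\circ y_2,\ \ x_1⟦\alpha⟧y_1,\ \ x_2⟦\beta⟧y_2\ \text{ for some }x_1,x_2,y_1,y_2 .
$$

The pairs in $⟦\pi⟧$ are the *$\pi$-moves*. A move of a parallel term is *proper* if $x_1$ and $x_2$ can both be chosen different from $e$. Parallel composition inherits associativity and commutativity from $\circ$.

**Example 2.** The separation law $p\to[\top?\parallel\top?]p$ holds in all models. By Lemma 1, local models moreover satisfy $\langle a\parallel b\rangle p\to\langle a;b\rangle p\wedge\langle b;a\rangle p$.

The next two facts follow by induction on the program. The first relies on tests in threads being boolean.

**Lemma 2.**

1. *A homomorphism that preserves valuations maps $\alpha$-moves to $\alpha$-moves, for every thread program $\alpha$.*
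2. *Let $\mu:W\to\mathbb R$ satisfy $\mu(x\circ y)=\mu(x)+\mu(y)$ for all defined sums. If $\mu$ is invariant along edges then it is invariant along all moves.*

## 5 Reduction to PDL via Blocks

In Sections 5 to 7 we fix a formula $\varphi$ of length $n$ and disregard variables and atomic programs that do not occur in it. Let $\Pi$ be the set of all subprograms of the parallel terms of $\varphi$, including these terms themselves.

### 5.1 Blocks

A finite cancellative frame or model is a *block* if no edge leaves $e$ and there is a *mass function* $\mu:W\to[0,1]$ such that

- $\mu(u)=0$ exactly when $u=e$;
- $\mu(u\circ v)=\mu(u)+\mu(v)$ whenever the sum is defined;
- $\mu$ is invariant along edges.

Each block comes with a fixed mass function. States of mass $1$ are *tops*, and states of mass strictly between $0$ and $1$ are *inner*. A top has a sum with no state other than $e$. By Lemma 2, tops move only to tops, inner states only to inner states, and $e$ only to $e$.

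The *atomic block* for $a$ has the unit and two tops $s,t$, with a single $a$-edge from $s$ to $t$. It is local.

### 5.2 Translation

Let $E$ be a set of variables, which will be the valuation of the unit. We define when a thread program is *$E$-idle*:

- $a$ never is, and $\alpha^*$ always is;
- $\theta?$ is if $E$ satisfies $\theta$;
- $\alpha\cup\beta$ is if one of $\alpha,\beta$ is;
- $\alpha;\beta$ and $\alpha\parallel\beta$ are if both are.

If $V(e)=E$ and $\alpha$ is $E$-idle then $e⟦\alpha⟧e$. In a block the converse holds too.

For each parallel term $\delta\in\Pi$ we introduce a new atomic program $\hat\delta$. The *letters* are these symbols and the atomic programs of $\varphi$. A *PDL structure* is a Kripke structure with one relation for each letter. The translation $(\cdot)^E$ into PDL commutes with all operators except $\parallel$. For $\delta=\alpha\parallel\beta$, the program $\delta^E$ is the union of $\hat\delta$, of $\alpha^E$ if $\beta$ is $E$-idle, and of $\beta^E$ if $\alpha$ is $E$-idle. The translation has linear length.

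A model $M$ gives a PDL structure $\hat M$ on the same states, where $\hat\delta$ is interpreted by $⟦\delta⟧$. A block $H$ also gives a PDL structure $\mathrm{Top}(H)$ on its tops, where $\hat\delta$ is interpreted by the *proper* $\delta$-moves.

**Lemma 3.** *Suppose the unit has valuation $E$. The subformulas and subprograms of $\varphi$ have the same meaning in a model $M$ as their translations have in $\hat M$. On the tops of a block $H$, they have the same meaning as their translations have in $\mathrm{Top}(H)$.*

*Proof.* By induction; only $\delta=\alpha\parallel\beta$ needs attention. If $\beta$ is $E$-idle then $⟦\alpha⟧\subseteq⟦\delta⟧$, by the split $x=x\circ e$, and symmetrically. This gives the first claim and one inclusion of the second. For the other inclusion, consider a $\delta$-move of a block that is not proper, say with $x_2=e$. Then $y_2=e$ and $\beta$ is $E$-idle, so the move is an $\alpha$-move. ∎

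We use the filtration lemma of PDL in the following form [FL79, HKT00]. Let $\Gamma$ be a set of PDL formulas of total length $m$. In a PDL structure, identify the states that agree on the Fischer–Ladner closure of $\Gamma$. Join two classes by a letter whenever some of their members are joined by it. The result has $2^{O(m)}$ states, and each formula of $\Gamma$ has the same truth value at $x$ and at its class $[x]$. We always include the variables of $\varphi$ in $\Gamma$.

### 5.3 Gluing

Fix $E$ and a finite PDL structure $K$. A *labelled block* is a block $H$ with $V(e)=E$, together with a map $\kappa:\mathrm{Top}(H)\to K$ that preserves valuations and the edges of all letters. It *realises* those edges of $K$ that are images of edges of $\mathrm{Top}(H)$. Every edge of an atomic program is realised by an atomic block.

Let $(H_j,\kappa_j)$ be finitely many labelled blocks, each with at most $N$ tops. Their *gluing* $F$ has a unit with valuation $E$ and the set of tops $K\times\mathbb Z_N$, where $(c,i)$ has the valuation of $c$. For each $j$ and each $i\in\mathbb Z_N$ we add a fresh copy of $H_j$. We identify its unit with that of $F$, and its $r$-th top $w$ with $(\kappa_j(w),i+r)$. The edges, masses and remaining valuations are those of the copies. Two non-unit states have a sum exactly when they have one in some copy.

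**Lemma 4.** *The gluing $F$ has the following properties.*

1. *It is a block with at most $1+N|K|+N\sum_j|H_j|$ states. It is local if all $H_j$ are.*
2. *The moves of a thread program from an inner state are its moves in the copy that contains this state.*
3. *The projection $\mathrm{Top}(F)\to K$ preserves edges. A realised edge from $c$ to $c'$ lifts to an edge from any given top over $c$ to some top over $c'$.*

*Proof.* Each inner state belongs to exactly one copy, and each copy is mapped injectively into $F$. Hence $\circ$ is a partial function.

Suppose $(u\circ v)\circ w$ is defined and none of $u,v,w$ is $e$. Then $u\circ v$ is inner, so its copy contains $u$, $v$ and $w$. Associativity is therefore inherited from the copies. Suppose $u\circ w=v\circ w$ with $w\ne e$. Then $u$ and $v$ belong to the copy of $w$ if $w$ is inner, and are both $e$ if $w$ is a top. So $u=v$. Locality is trivial for an edge between tops, and for an edge between inner states it is inherited from their copy.

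Item 2 follows by induction on the program, because a move from an inner state involves only states of mass less than $1$.

A proper move from a top splits it into two inner states of one copy. By item 2 it is a proper move of that copy. Hence the edges of $\mathrm{Top}(F)$ are exactly those contributed by the copies, and the projection preserves them. To lift a realised edge at a given top, choose the copy with the appropriate shift $i$. ∎

**Lemma 5.** *Suppose $\varphi^E$ is true at a state of $K$ and every edge of $K$ is realised by some $(H_j,\kappa_j)$. Then $\varphi$ is true at a top of $F$.*

*Proof.* By Lemma 4 the projection is a surjective bounded morphism, so it preserves and reflects PDL formulas. Now apply Lemma 3. ∎

## 6 Complexity over All Models

Let $M$ be a model with $V(e)=E$. We show that each move of $M$ can be reproduced in a small block. The block need not map homomorphically into $M$. It is enough that its two ends do, provided that it creates no new moves between them.

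Call $(G,s,t,h)$ a *replica* of a move $x⟦\alpha⟧y$ of $M$ if $G$ is a block, $s$ and $t$ are tops with $s⟦\alpha⟧t$, and $h$ maps $D={\downarrow}s\cup{\downarrow}t$ into $M$ so that:

**(a)** $h(e)=e$, $h(s)=x$, $h(t)=y$, $h$ preserves valuations, and $h(u\circ v)=h(u)\circ h(v)$ whenever $u\circ v\in D$;

**(b)** if $\gamma\in\Pi$, $u,v\in D$ and $u⟦\gamma⟧v$ in $G$, then $h(u)⟦\gamma⟧h(v)$ in $M$.

**Lemma 6.** *There is a number $Z=2^{O(n^2)}$ with the following property. If $\alpha\in\Pi$ has $k$ occurrences of $\parallel$, then every $\alpha$-move of $M$ has a replica with at most $Z^{2k+1}$ states. If $\alpha$ is a parallel term, there is a replica with at most $Z^{2k}$ states in which $s$ and $t$ are the only tops, no edge starts at a top, and the move from $s$ to $t$ is proper.*

*Proof.* We use induction on $k$. For each $k$ we first treat parallel terms and then all other programs.

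*Parallel terms.* Let $\alpha=\alpha_1\parallel\alpha_2$, $x=x_1\circ x_2$, $y=y_1\circ y_2$ and $x_i⟦\alpha_i⟧y_i$. Take replicas $(G_i,s_i,t_i,h_i)$ of the two moves. In the product monoid $G_1\times G_2$ consider

$$G=(G_1\times\{e\})\ \cup\ (\{e\}\times G_2)\ \cup\ ({\downarrow}s_1\times{\downarrow}s_2)\ \cup\ ({\downarrow}t_1\times{\downarrow}t_2).$$

This set is closed under divisors. It is therefore a cancellative partial commutative monoid when only the sums that lie in it are retained.

The first two components of the union are the *axes*. They carry the edges and valuations of $G_1$ and $G_2$. The other states are *mixed* and have no edges. The mass of a pair is the average of the two masses. The only tops are then $s=(s_1,s_2)$ and $t=(t_1,t_2)$, and every mixed state lies in $D$.

On $D$ put $h(u_1,u_2)=h_1(u_1)\circ h_2(u_2)$. This sum is defined, because its summands divide $x_1$ and $x_2$, or $y_1$ and $y_2$. Give each mixed state the valuation of its image. Then (a) holds, and the split $s=(s_1,e)\circ(e,s_2)$ gives a proper $\alpha$-move to $t$.

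We prove (b) by induction on $\gamma$. An axis is closed under divisors, sums and edges. The moves from it are thus those of the corresponding $G_i$, and (b) for $G_i$ applies. So let $u$ be mixed. By Lemma 2 moves preserve the mass of each coordinate, so $u$ moves only to mixed states.

- There is no atomic move from $u$, and tests are covered by (a).
- For $;$, $\cup$ and $^*$, all intermediate states are mixed. They lie in $D$, and the induction hypothesis applies.
- For $\parallel$, the parts of $u$ and $v$ lie in $D$. We apply the induction hypothesis to the two threads and add the images using (a).

If $\alpha_i$ has $k_i$ occurrences of $\parallel$ then $|G|\le Z^{2k_1+1}Z^{2k_2+1}=Z^{2k}$.

*Other programs.* Expand $\hat M$ by new variables $\mathsf n_x$ and $\mathsf n_y$, true only at $x$ and only at $y$. Let $K$ be its filtration through the formulas $\langle\gamma^E\rangle\mathsf n_x$ and $\langle\gamma^E\rangle\mathsf n_y$ for $\gamma\in\Pi$. Then $[x]=\{x\}$, $[y]=\{y\}$, and $|K|\le Y$ for a bound $Y=2^{O(n^2)}$ that depends only on $n$. The two new variables are ignored when blocks are labelled.

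For each edge of $K$ whose letter occurs in $\alpha^E$, choose a labelled block that realises it. For an atomic program take an atomic block. For a letter $\hat\delta$, choose a $\delta$-move of $M$ between members of the two classes. The term $\delta$ has at most $k$ occurrences of $\parallel$, so the first case provides a replica of this move. Label its tops by the classes of their images in $M$. By (b) this is a labelled block.

Let $G$ be the gluing of these blocks with $N=2$. The formula $\langle\alpha^E\rangle\mathsf n_y$ holds at $[x]$, so $K$ has an $\alpha^E$-path from $[x]$ to $[y]$. The path uses only realised edges and boolean tests. By Lemmas 3 and 4 it lifts to an $\alpha$-move from $s=([x],0)$ to a top $t$ over $[y]$.

Put $h(e)=e$, $h(s)=x$ and $h(t)=y$. An inner state of $D$ belongs to one copy of a replica and divides a top of that copy. We let $h$ agree there with the map of that replica. If a top of a replica is identified with $s$, its image lies in $[x]=\{x\}$, and similarly for $t$. Hence (a) holds.

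For inner states, (b) follows from Lemma 4(2) and from (b) for the replica concerned. For $u=e$ we have $v=e$ and $\gamma$ is $E$-idle. Finally, let $u,v\in\{s,t\}$. The move projects to a $\gamma^E$-path of $K$ from $[h(u)]$ to $[h(v)]$. So $\langle\gamma^E\rangle\mathsf n_{h(v)}$ holds at $[h(u)]$, and by the filtration lemma it holds at $h(u)$. By Lemma 3 this means $h(u)⟦\gamma⟧h(v)$.

At most $nY^2$ blocks were glued. With $Z=9nY^2$ we obtain

$$|G|\le 1+2Y+2nY^2\max(3,Z^{2k})\le Z^{2k+1}.\qquad∎$$

**Theorem 1.** *Every satisfiable formula of length $n$ of the language of Section 3 has a cancellative model with $2^{O(n^3)}$ states. Satisfiability is in NEXPTIME.*

*Proof.* Let $M$ satisfy $\varphi$, let $E=V(e)$, and let $K$ be the filtration of $\hat M$ through $\varphi^E$. As in the preceding proof, every edge of $K$ is realised by an atomic block or by a replica. These have at most two tops and $2^{O(n^3)}$ states. Lemma 5 gives the required model.

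To decide satisfiability, guess a model of this size. The monoid laws and the truth of $\varphi$ can be checked in time polynomial in $n$ and the size of the model. ∎

## 7 Complexity over Local Models

Replicas are in general not local, because they omit the sums of the intermediate states of their threads. We now put these sums back.

### 7.1 Unfoldings

An *unfolding* is a local block frame with two distinguished tops, the source $s$ and the target $t$. It also has a set of *requirements* $(u,\theta)$, where $u$ is a state and $\theta$ a boolean formula. A valuation is *adequate* if $\theta$ holds at $u$ for each requirement $(u,\theta)$. We combine unfoldings in two ways.

The *concatenation* $G_1\cdot G_2$ is the disjoint union of $G_1$ and $G_2$, with the units identified and with $t_1$ identified with $s_2$. It has the sums, edges and requirements of the two parts. Its source is $s_1$ and its target is $t_2$. It is a local block by the argument of Lemma 4.

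The *product* $G_1\times G_2$ is the full product monoid, with averaged masses. An edge changes one coordinate along an edge of the corresponding factor. Requirements of the factors are placed on the states $(u,e)$ and $(e,v)$. The source is $(s_1,s_2)$ and the target is $(t_1,t_2)$. This is again a local block, and its tops are the pairs of tops.

The unfoldings *of a thread program* are defined as follows.

- For $a$: the atomic block.
- For $\theta?$: the block with states $e$ and $s=t$ and the requirement $(s,\theta)$.
- For $\alpha\cup\beta$: the unfoldings of $\alpha$ and those of $\beta$.
- For $\alpha;\beta$ and $\alpha\parallel\beta$: respectively the concatenations and the products of an unfolding of $\alpha$ with one of $\beta$.
- For $\alpha^*$: the unfolding of $\top?$ and all finite concatenations of unfoldings of $\alpha$.

By induction, every state of such an unfolding divides a top, and every top can be reached from $s$ along edges. An unfolding of a star-free program $\alpha$ has at most $3^{|\alpha|}$ states.

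**Lemma 7.** *Let $\alpha$ be a thread program.*

1. *Under an adequate valuation, every unfolding of $\alpha$ satisfies $s⟦\alpha⟧t$. The move is proper if $\alpha$ is a parallel term.*
2. *If $x⟦\alpha⟧y$ in a local model $M$, then there are an unfolding $G$ of $\alpha$ and a homomorphism $h:G\to M$ with $h(s)=x$ and $h(t)=y$, such that the valuation $V\circ h$ is adequate.*

*Proof.* Both items are proved by induction on $\alpha$. For item 1, the components embed into a concatenation, and onto the axes of a product, so Lemma 2(1) applies.

For item 2, the homomorphisms of consecutive unfoldings agree on the identified states and can be united. For a product we put $h(u,v)=h_1(u)\circ h_2(v)$. The states $u$ and $v$ divide tops $u'$ and $v'$ that are reachable from $s_1$ and $s_2$. Since $h_1(s_1)\circ h_2(s_2)=x$ is defined, Lemma 1 shows that $h_1(u')\circ h_2(v')$ is defined. Hence so is $h(u,v)$. The map $h$ preserves sums by associativity and commutativity, and it preserves edges by locality of $M$. ∎

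Given $E$ and $K$, call a $\hat\delta$-edge from $c$ to $c'$ *unfoldable* if some unfolding of $\delta$, with an adequate valuation, can be made a labelled block with $\kappa(s)=c$ and $\kappa(t)=c'$.

**Lemma 8.** *The formula $\varphi$ has a local model if and only if there are a set $E$ and a PDL structure $K$ with $2^{O(n)}$ states such that $\varphi^E$ is true at a state of $K$ and all $\hat\delta$-edges of $K$ are unfoldable.*

*Proof.* From right to left, apply Lemmas 7(1), 4 and 5.

Conversely, let $M$ be a local model of $\varphi$, let $E=V(e)$, and let $K$ be the filtration of $\hat M$ through $\varphi^E$. A $\hat\delta$-edge of $K$ comes from a $\delta$-move of $M$. Take $G$ and $h$ from Lemma 7(2), give $G$ the valuation $V\circ h$, and put $\kappa(w)=[h(w)]$. By Lemma 2(1), $\kappa$ preserves the edges of all letters. ∎

**Theorem 2.** *Every formula of the language of Section 3 that has a local model has a finite cancellative local model. Satisfiability in local models is therefore recursively enumerable. For loop width $0$ there is such a model with $2^{O(n)}$ states, and the problem is in NEXPTIME.*

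*Proof.* The model provided by Lemma 8 is a gluing of $2^{O(n)}$ finite local blocks. For loop width $0$ each of them has at most $3^n$ states. Locality of a finite model can be checked in polynomial time. ∎

### 7.2 Certificates

Fix $E$ and $K$. To decide whether an edge is unfoldable, we must verify that $\kappa$ preserves *all* proper moves of the unfolding. Such moves can be arbitrarily long. We break them into small steps by means of an automaton with fork and join, in the style of [LW00].

Give each occurrence of a subprogram an *entry* point and an *exit* point. A *marking* is a partial map from points to states, and its values are called *tokens*. A *step* moves tokens to unoccupied points in one of the following ways.

- A token passes from the entry of $a$ to its exit and changes along an $a$-edge.
- A token that satisfies $\theta$ passes unchanged from the entry of $\theta?$ to its exit.
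- A token follows, unchanged, one of the usual empty transitions of the automaton for $;$, $\cup$ or $^*$.
- *Fork:* a token $u_1\circ u_2$ on the entry of $\gamma_1\parallel\gamma_2$ is replaced by tokens $u_i$ on the entries of the $\gamma_i$.
- *Join:* tokens $v_i$ on the exits of the $\gamma_i$ are replaced by the token $v_1\circ v_2$ on the exit of $\gamma_1\parallel\gamma_2$, if this sum is defined.

The steps inside the two sides of a parallel term are independent of each other. By induction on $\gamma$, therefore, $u⟦\gamma⟧v$ holds exactly when steps inside $\gamma$ can turn a single token $u$ on its entry into a single token $v$ on its exit.

Let $G$ be an unfolding and let $\delta=\alpha\parallel\beta$ be in $\Pi$. A *$\delta$-configuration* is a marking of the points inside $\alpha$ and $\beta$ whose tokens have a sum, and this sum is a top. It is *initial* if it consists of two non-unit tokens on the entries of $\alpha$ and $\beta$. It is *final* if it consists of two tokens on their exits. There are at most $(|G|+1)^{2n}$ $\delta$-configurations.

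Locality is essential here: it ensures that every step from a configuration leads to a configuration. Consequently, there is a proper $\delta$-move from a top $w$ to a top $w'$ exactly when steps lead from an initial configuration with sum $w$ to a final one with sum $w'$.

A *certificate* for $G$ consists of a valuation, a map $\kappa$ from tops to $K$, and a set $\Lambda_\delta(X)\subseteq K$ for every parallel term $\delta\in\Pi$ and every $\delta$-configuration $X$. These must satisfy:

1. the valuation is adequate, $V(e)=E$, and $\kappa$ preserves valuations and the edges of atomic programs;
2. $\kappa(w)\in\Lambda_\delta(X)$ if $X$ is initial with sum $w$;
3. $\Lambda_\delta(X)\subseteq\Lambda_\delta(X')$ if a step leads from $X$ to $X'$;
4. $K$ has a $\hat\delta$-edge from $c$ to $\kappa(w')$ if $X$ is final with sum $w'$ and $c\in\Lambda_\delta(X)$.

**Lemma 9.** *A valuation and a map $\kappa$ extend to a certificate if and only if the valuation is adequate and they make $G$ a labelled block.*

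*Proof.* Conditions 2 to 4 imply that $\kappa$ preserves proper moves. Conversely, let $\Lambda_\delta(X)$ consist of the labels of the sums of those initial configurations from which $X$ can be reached. ∎

### 7.3 One Looping Thread

Let $C$ be a product of unfoldings of star-free programs. It represents the threads that run beside the looping one. Let $G$ be an unfolding and $m$ a top of $G$.

The *slice at $m$* of a certificate for $G\times C$ is its restriction to the states in $\{e,m\}\times C$ and to the configurations all of whose tokens lie in this set. We compare slices at different tops by renaming $m$. If $|C|\le3^n$ and $|K|=2^{O(n)}$, then a slice can be written with $2^{O(n^2)}$ bits.

Let $\mathrm{Sol}(\alpha,C)$ be the set of pairs $(\lambda,\lambda')$ with the following property: for some unfolding $G$ of $\alpha$, some certificate for $G\times C$ has slice $\lambda$ at the source of $G$ and slice $\lambda'$ at its target.

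**Lemma 10.** *The relations $\mathrm{Sol}$ satisfy the following.*

1. $\mathrm{Sol}(\alpha\cup\beta,C)=\mathrm{Sol}(\alpha,C)\cup\mathrm{Sol}(\beta,C)$.
2. *$\mathrm{Sol}(\alpha;\beta,C)$ is the composition of $\mathrm{Sol}(\alpha,C)$ and $\mathrm{Sol}(\beta,C)$.*
3. *$\mathrm{Sol}(\alpha^*,C)$ is the union of $\mathrm{Sol}(\top?,C)$ and the transitive closure of $\mathrm{Sol}(\alpha,C)$.*
4. *Let $\beta$ be star-free. Then $(\lambda,\lambda')\in\mathrm{Sol}(\alpha\parallel\beta,C)$ if and only if there are an unfolding $H$ of $\beta$ and a pair $(\lambda_1,\lambda_1')\in\mathrm{Sol}(\alpha,H\times C)$ such that $\lambda$ is the restriction of $\lambda_1$ to $\{(e,e),(m,s_H)\}\times C$ and $\lambda'$ is the restriction of $\lambda_1'$ to $\{(e,e),(m,t_H)\}\times C$. The case where $\alpha$ is star-free is symmetric.*

*Proof.* Item 1 is immediate. Item 4 holds because $(G\times H)\times C$ and $G\times(H\times C)$ have the same sums, edges, tops and requirements, and hence the same certificates.

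For items 2 and 3, let $G=G_1\cdot G_2$ and let $m$ be the identified top. The frame $G\times C$ is the union of $G_1\times C$ and $G_2\times C$, and these intersect in $\{e,m\}\times C$. A certificate for the union restricts to certificates for the two parts, with equal slices at $m$.

Conversely, take two such certificates. Every requirement and every edge of $G\times C$ belongs to one of the parts. We show that the same holds for configurations and steps. The union of the two certificates then satisfies conditions 1 to 4.

The first coordinates of the tokens of a configuration have a sum in $G$. Either at most one of them differs from $e$, or those that differ from $e$ are inner states of the same $G_i$. In both cases the configuration lies in some $G_i\times C$. Now consider a step.

- For a fork or a join, choose a part that contains the configuration with more tokens. This part is closed under sums, so it contains the whole step.
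- Suppose the step changes a first coordinate $g$ along an edge of $G_i$. If $g$ is a top, all other first coordinates are $e$. If $g$ is inner, they all lie in $G_i$. Either way the step lies in $G_i\times C$.
- All other steps leave the first coordinates unchanged, and lie in any part that contains their starting configuration.

This proves item 2. Item 3 follows by iterating the argument. ∎

**Theorem 3.** *For formulas of the language of Section 3 with loop width at most $1$, satisfiability in local models is in EXPSPACE.*

*Proof.* Enumerate the pairs $E,K$ of Lemma 8 and evaluate $\varphi^E$ in $K$. It remains to decide whether a $\hat\delta$-edge from $c$ to $c'$ is unfoldable. Let $\delta=\alpha\parallel\beta$, where by symmetry $\beta$ is star-free. By Lemma 9, the edge is unfoldable exactly when there are an unfolding $C$ of $\beta$ and a pair $(\lambda,\lambda')\in\mathrm{Sol}(\alpha,C)$ such that $\lambda$ labels $(m,s_C)$ by $c$ and $\lambda'$ labels $(m,t_C)$ by $c'$.

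We decide membership in $\mathrm{Sol}(\alpha,C)$ by recursion on $\alpha$. For atomic programs and tests we enumerate the certificates. Otherwise we apply Lemma 10, which covers every case because each parallel term has a star-free side.

Throughout the recursion, $C$ is a product of unfoldings of disjoint occurrences of subprograms of $\delta$, so $|C|\le3^n$. Slices and the enumerated certificates therefore have $2^{O(n^2)}$ bits. A transitive closure on such slices is decided by Savitch's method in space $2^{O(n^2)}$, plus the space for one recursive call. The recursion on programs has depth at most $n$. The total space is $2^{O(n^2)}$. ∎

## 8 Lower Bounds via Tilings

We are given a finite set of Wang tiles, a seed tile $t_0$, and a colour called white. A *tiling* of a rectangle has matching colours on adjacent sides, white on the whole border, and $t_0$ in the lower left corner. The following results are standard, with $n$ given in unary [vEB97, Sch19].

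- Existence of a tiling of the $2^n\times2^n$ square is NEXPTIME complete.
- Existence of a tiling with $2^n$ rows and any number of columns is EXPSPACE complete.
- Existence of a tiling of some finite rectangle is $\Sigma^0_1$ complete.

We use tiles as propositional variables. The formula $\mathsf{one}$ says that exactly one of them is true. The formula $\mathsf{north}_c$ is the disjunction of the tiles with north colour $c$, and similarly for the other sides. The index $0$ stands for white.

### 8.1 Useful Formulas

Put

$$\mathsf{No}(\theta,\theta_1,\theta_2)=\big[(\theta?;(\theta_1?\parallel\theta_2?))\parallel\top?\big]\bot,\qquad \mathsf{All}(\theta)=\mathsf{No}(\neg\theta,\top,\top).$$

The first formula holds at $w$ if no divisor of $w$ that satisfies $\theta$ is the sum of a $\theta_1$-state and a $\theta_2$-state. The second holds at $w$ if all divisors of $w$ satisfy $\theta$.

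Let $Q$ be a set of variables, called *bits*, that contains $q_0,\dots,q_{n-1}$. For $A\subseteq Q$, let $\overline A$ say that the true bits are exactly those of $A$. The formula $\mathsf{Base}$ is the conjunction of $\mathsf{All}(\mathsf{one})$ and, for all $r\in Q$,

$$\mathsf{No}(\top,r,r)\wedge\mathsf{No}(\neg r,r,\top)\wedge\mathsf{No}(r,\neg r,\neg r).$$

It says that each divisor carries one tile, and that the bits of a sum are the disjoint union of the bits of its summands.

Take new variables $g_{k,c}$ for $k<n$ and colours $c$, and let $\mathsf{free}_k=\neg q_0\wedge\dots\wedge\neg q_k$. The formula $\mathsf{Vert}$ is the conjunction of the following, for all $k<n$ and all colours $c\neq c'$:

$$
\begin{aligned}
&\mathsf{No}\big(\mathsf{north}_c,\ \mathsf{free}_k\wedge\neg g_{k,c},\ \overline{\{q_0,\dots,q_{k-1}\}}\big),
&&\mathsf{No}\big(\mathsf{south}_c,\ \mathsf{free}_k\wedge\neg g_{k,c},\ \overline{\{q_k\}}\big),\\
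&\mathsf{All}\big(\neg(g_{k,c}\wedge g_{k,c'})\big),
&&\mathsf{All}\big((\textstyle\bigwedge_i\neg q_i\to\mathsf{south}_0)\wedge(\bigwedge_i q_i\to\mathsf{north}_0)\big).
\end{aligned}
$$

Suppose $w$ satisfies $\mathsf{Base}\wedge\mathsf{Vert}$ and is a sum of states $u_r$, one for each $r\in Q$, where $u_r$ satisfies $\overline{\{r\}}$. For $A\subseteq Q$ let $u_A$ be the corresponding partial sum. By $\mathsf{Base}$ it satisfies $\overline A$.

Read the bits $q_i$ of $A$ as a binary row number. Two sets that differ only by one increment of the row number have the form $B\cup\{q_0,\dots,q_{k-1}\}$ and $B\cup\{q_k\}$, where $B$ contains none of $q_0,\dots,q_k$. The formula $\mathsf{Vert}$ records at $u_B$ both the north colour of the lower tile and the south colour of the upper one. These colours must therefore agree. So each column is correctly tiled in the vertical direction.

Conversely, given such columns, $\mathsf{Vert}$ is satisfied by making $g_{k,c}$ true at $u_B$ exactly when $B$ is as above and $c$ is this common colour.

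### 8.2 The Three Reductions

**Lemma 11.** *For loop width $0$, satisfiability is NEXPTIME hard, both in all models and in local models.*

*Proof.* Let $Q=\{p_0,\dots,p_{n-1},q_0,\dots,q_{n-1}\}$. Let $\mathsf{Hor}$ be the analogue of $\mathsf{Vert}$ for the bits $p_i$, with east and west in place of north and south and with its own auxiliary variables. Consider

$$\big\langle\,\|_{r\in Q}\ \overline{\{r\}}?\,\big\rangle\top\ \wedge\ \mathsf{Base}\wedge\mathsf{Vert}\wedge\mathsf{Hor}\wedge\mathsf{All}(\overline\emptyset\to t_0).$$

In any model of this formula, the tiles at the states $u_A$ form a tiling of the square. Conversely, a tiling gives a model on the subsets of $Q$ with disjoint union. That model has no edges and is therefore local. ∎

**Lemma 12.** *For loop width $1$, satisfiability in local models is EXPSPACE hard.*

*Proof.* Let $Q=\{r,q_0,\dots,q_{n-1}\}$, and let $\mathsf L$ and $\mathsf R$ be new variables. Define the thread program

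$$\alpha=(\overline{\{r\}}\wedge\mathsf L)?;\ (a;\overline{\{r\}}?)^*;\ \mathsf R? .$$

Let $\mathsf{Side}$ be the conjunction of the following, for all colours $c$:

$$
\begin{aligned}
&\mathsf{No}(\neg\mathsf L,\mathsf L,\top)\wedge\mathsf{No}(\neg\mathsf R,\mathsf R,\top),\qquad
\big[(\mathsf{east}_c?;a;\neg\mathsf{west}_c?)\parallel\top?\big]\bot,\\
&\mathsf{All}\big((\mathsf L\to\mathsf{west}_0)\wedge(\mathsf R\to\mathsf{east}_0)\wedge(\mathsf L\wedge\overline{\{r\}}\to t_0)\big).
\end{aligned}
$$

Consider the formula

$$\big\langle\alpha\parallel\overline{\{q_0\}}?\parallel\dots\parallel\overline{\{q_{n-1}\}}?\big\rangle\top\ \wedge\ [a^*](\mathsf{Base}\wedge\mathsf{Vert}\wedge\mathsf{Side}).$$

In a local model, the first conjunct gives an $a$-path $x_0,\dots,x_m$ and states $u_{q_i}$. By Lemma 1, all sums $x_j\circ u_A$ with $A\subseteq Q\setminus\{r\}$ are defined, and each has an $a$-edge to $x_{j+1}\circ u_A$ if $j<m$. In particular the states $x_j\circ u_{Q\setminus\{r\}}$ are reached by $a^*$, so they satisfy the three constraints.

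Place the tile of $x_j\circ u_A$ in column $j$ and row $A$. By Section 8.1 the columns are correct. The box formulas of $\mathsf{Side}$ make adjacent columns match. Its other conjuncts propagate $\mathsf L$ and $\mathsf R$ to the first and last column, and enforce the borders and the seed.

Conversely, take a tiling with columns $0,\dots,m$. Form the product of the $a$-path $\{e,x_0,\dots,x_m\}$, in which only $e$ has sums with other states, and the subsets of $Q\setminus\{r\}$ under disjoint union. This frame is local. Give $(x_j,A)$ the bits $A\cup\{r\}$ and the tile in column $j$ and row $A$. Make $\mathsf L$ true there if $j=0$, and $\mathsf R$ if $j=m$. Give $(e,A)$ the bits $A$ and the tile in column $0$ and row $A$. Define the $g_{k,c}$ as in Section 8.1, separately for each first coordinate. The formula then holds at $(x_0,Q\setminus\{r\})$. ∎

**Lemma 13.** *Satisfiability in local models is $\Sigma^0_1$ hard, already for formulas whose only parallel term is a single occurrence of $a^*\parallel b^*$.*

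*Proof.* Take new variables $\mathsf L,\mathsf R,\mathsf B,\mathsf U$ for the four borders. Let $\mathsf{Grid}$ be the conjunction of $\mathsf{one}$ and the following, for all colours $c$:

$$
\begin{aligned}
&\mathsf{east}_c\to[a]\mathsf{west}_c, &&\mathsf L\to\mathsf{west}_0\wedge[b]\mathsf L, &&\mathsf R\to\mathsf{east}_0, &&\langle b\rangle\mathsf R\to\mathsf R,\\
&\mathsf{north}_c\to[b]\mathsf{south}_c, &&\mathsf B\to\mathsf{south}_0\wedge[a]\mathsf B, &&\mathsf U\to\mathsf{north}_0, &&\langle a\rangle\mathsf U\to\mathsf U.
\end{aligned}
$$

Put

$$\chi=t_0\wedge\mathsf L\wedge\mathsf B\wedge\langle a^*\parallel b^*\rangle(\mathsf R\wedge\mathsf U)\wedge[(a\cup b)^*]\mathsf{Grid}.$$

In a local model of $\chi$, the diamond and Lemma 1 give a grid of states $x_i\circ y_j$. All of them are reached by $(a\cup b)^*$. The variables $\mathsf L$ and $\mathsf B$ propagate forwards from the first corner, and $\mathsf R$ and $\mathsf U$ propagate backwards from the last. So the grid carries a tiling.

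Conversely, a tiling gives a model on the product of an $a$-path and a $b$-path, with each border variable true exactly on its border. ∎

Theorems 1 to 3 and Lemmas 11 to 13 together establish Table 1.

**Theorem 4.** *Let tests inside parallel terms be boolean.*

1. *Satisfiability over all models is NEXPTIME complete, with or without a bound on the loop width.*
2. *Satisfiability over local models is NEXPTIME complete for loop width $0$ and EXPSPACE complete for loop width at most $1$. It is $\Sigma^0_1$ complete for every larger bound and without a bound.*

*In both items the satisfiable formulas remain the same if only finite cancellative models are admitted.*

### 8.3 The Laws of DL-PA$^\parallel$

Call a program of [BHT21] *plain* if it is built from assignments $+p$, $-p$ and endogenous tests of boolean formulas by means of $;$, $\cup$, $^*$ and $\parallel$. Call a test-free formula of our language a *law* if it becomes valid in DL-PA$^\parallel$ whenever its atomic programs are replaced by plain programs and its variables by boolean formulas.

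**Theorem 5.** *The set of laws is not recursively enumerable.*

*Proof.* We show that the formula $\chi$ of Lemma 13 has a satisfiable instance exactly when a tiling exists. Then $\neg\chi$ is a law exactly when there is none.

Every plain program defines a relation on the permission monoid $\mathbb S$ of Example 1. This relation is local, because the four program operators preserve locality. For $\parallel$, one adds the extra resource to one thread and applies locality to each thread in turn.

Map a DL-PA$^\parallel$ state to $\mathbb S$ by deleting the unreadable variables from its valuation. A plain program relates two states exactly when it relates their images and the states agree on the unreadable variables. This follows by induction on the program. In the parallel case, a split in $\mathbb S$ lifts by giving both components the whole valuation. The side conditions of [BHT21] hold automatically, because plain programs preserve permissions and change only writable variables.

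Now let an instance of $\chi$ be true at a state. The states reachable from it by plain programs are determined by their images. Give each such image the truth values that the substituted formulas have at the corresponding state. Since $\chi$ is test-free, it evaluates variables only at these states. We obtain a local model of $\chi$ on $\mathbb S$, and hence a tiling.

Conversely, take a tiling with $m+1$ columns and $k+1$ rows. Replace $a$ by the union, for $1\le i\le m$, of the programs that endogenously test $c_1\wedge\dots\wedge c_{i-1}\wedge\neg c_i$ and then execute $+c_i$. If $m=0$, use the endogenous test of $\bot$. Replace $b$ in the same way, using other variables $d_1,\dots,d_k$.

Start in the state where all these variables are writable and false. The reachable states form the grid, and $a^*\parallel b^*$ reaches its last corner. Replace each variable of $\chi$ by a boolean description of the grid points at which it should hold. The resulting instance is true at the starting state. ∎

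## 9 Discussion and Conclusion

We have shown that PDL with boolean tests inside threads admits a decidable separating parallel composition that is associative and commutative. It remains decidable under race freedom as long as no two threads loop at the same time. With two looping threads, the validities of local models are not recursively enumerable, so no effective proof system captures them. This agrees with the PSPACE bound of [BHT21]: each single instance of the formula $\chi$ concerns a grid of bounded size, whereas the schema concerns all grids.

Some restriction on tests is necessary. Knudstorp [Knu25, Theorem 3.16] proves that every associative normal modal logic that is valid on the subsets of $\mathbb N$ with disjoint union is undecidable. With arbitrary tests in threads, this applies to the connective $\langle\varphi?\parallel\psi?\rangle\top$, over all models and over local ones.

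The lifting of $\circ$ to relations and its connection with locality were studied algebraically by Dang and Möller [DM12]. Our locality is a closure condition on relations. Unlike the local actions of [COY07], it has no notion of fault. That commuting actions lead to grids is familiar from the logic of distributed transition systems [LPRT95], and Lemma 13 is an instance of that idea. The new content lies in the upper bounds, which show how far one can go before grids cause undecidability.

It is instructive to compare this with interleaving PDL, which is decidable for any number of loops [MS96]. There a diamond asks for *one* interleaving of the threads. In a local model it provides *all* of them.

Three questions remain. The first is to find transparent axiomatisations of the decidable logics of Table 1. The second is whether a useful form of separating implication can be added to them. The third concerns fixed monoids. Our decision procedures are for all models and for all local models, and they do not settle which laws of loop width $0$ or $1$ hold in the permission monoid itself.
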